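# Collaborating in Multi-Armed Bandits When Information Cannot Be Withheld

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian bandits played by $m$ self-interested agents when every pull and every reward is public. An agent who refuses to explore still sees all the data, and with a finite horizon collaboration can unravel from the last round backwards.

We show that the cost of this unraveling does not grow with the horizon. For every prior on $K$ arms with gap $\Delta$, there is an exact Nash equilibrium in which each agent's regret exceeds the optimal cooperative regret by $O\big(\frac K\Delta\ln(mK\ln\frac e\Delta)\big)$. For an arbitrary prior, the same bound holds in expectation over the gap. We also give priors on which every equilibrium loses $\Omega\big(K+\frac1{m\Delta}\big)$. The equilibrium uses shared randomness, and needs neither payments nor control over information.

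## 1 Introduction

When $m$ agents face the same multi-armed bandit and pool their observations, they can divide the cost of exploration among themselves. A regret of order $\ln T$ for one agent becomes a regret of order $(\ln T)/m$ for each member of the group. Selfish agents need not accept this division, since each would like someone else to pull the doubtful arms.

Barnea, Schlisselberg and Mansour (2026) overcome this difficulty by making information conditional on effort. Their mechanism, CAOS, checks an agent's action before showing her the other agents' rewards, and excludes her if she deviates. A backward recursion stops the collaboration whenever someone would prefer to be alone. Stopping is harmless, because that preference certifies that the common fallback is already good.

In many applications nobody can be excluded. Trial results are posted in public registries, firms watch each other's product launches, and farmers see their neighbors' harvests. This is the strategic experimentation game of Bolton and Harris (1999). The best efficiency results for it concern one safe arm, one risky arm of two possible types, and a period length that tends to zero. To our knowledge, it has remained open whether agents in a standard $K$-armed bandit with public observations can obtain the cooperative regret in equilibrium.

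The obstacle is unraveling. The agent asked to make the last exploratory pull can skip it and still see everything. Once that pull is dropped, the same reasoning applies to the one before. In the finitely repeated prisoner's dilemma, this reasoning turns a one-round temptation into a loss that is linear in the horizon.

**Our Contributions.** We show that in bandits the loss from unraveling is bounded by a quantity comparable to the cost of identifying the best arm once, with modest confidence.

- **Mechanism.** We define OPEN (Optimistic Public ExploratioN), which adapts the recursion of CAOS to public observations. It is an exact Nash equilibrium for every prior and every horizon (Theorem 3.3).
- **Regret guarantee.** Each agent's regret under OPEN exceeds that of the Bayes-optimal cooperative policy by $O\big(\mathbb E\big[\min\{T,\frac K\Delta\ln(mK\ln\frac e\Delta)\}\big]\big)$ (Theorem 4.1). The arms may be arbitrarily correlated. For a finitely supported prior, the excess is bounded as $T\to\infty$.
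- **Lower bounds.** On some priors every Nash equilibrium loses $\Omega(K)$, and on others $\Omega(1/(m\Delta))$ (Theorem 4.4). For constant $m$ and $K\ge3$, the worst-case loss is therefore determined up to a factor $\ln\ln(1/\Delta)$. For constant $\Delta$, it is determined up to a factor $\ln(mK)$.

### 1.1 Related Work

We take two ideas from Barnea et al. (2026): the optimistic backward recursion, and the use of a violated incentive constraint as a certificate of low regret. In their model a deviator is isolated at once, so the certificate is exact. In ours she keeps all the data. A direct adaptation of their argument then loses a constant in every round, and our main task is to obtain a certificate whose loss is paid only once.

Bolton and Harris (1999) and Keller, Rady and Cripps (2005) show that Markov equilibria with public observations are inefficient. The latter also show that taking turns improves welfare. Keller and Rady (2020) compute the symmetric Markov equilibrium of a two-armed game in continuous time, under a criterion equivalent to Bayesian regret. Heidhues, Rady and Strack (2015) show that with public payoffs and conclusive news in discrete time, experimentation stops at the single-agent cutoff in every Nash equilibrium. Our lower bounds use this kind of unraveling argument.

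The closest positive result is due to Hörner, Klein and Rady (2022). For a safe arm and a two-type risky arm, they construct perfect Bayesian equilibria that approach efficiency as the period length vanishes, provided that payoffs have a diffusion component or small enough jumps. They point out that existing folk theorems do not apply to these games. Their equilibrium notion is stronger than ours. Our bound is non-asymptotic, and it covers any number of arms and any prior.

Jung, Kannan and Lutz (2020) show that a free rider can have constant regret when another agent is committed to exploring. Brânzei and Peres (2021) and Renault, Solan and Vieille (2025) study equilibria with private rewards. Kremer, Mansour and Perry (2014) study short-lived agents whose information is controlled by a principal.

Our proofs also use three standard tools. These are minmax threats in finitely repeated games (Benoît and Krishna, 1987), potential functions (Monderer and Shapley, 1996), and elimination tests for the best arm (Even-Dar, Mannor and Mansour, 2006; Karnin, Koren and Somekh, 2013).

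## 2 Problem Formulation

> **Protocol 1: Public interaction.** An instance $\theta\sim Q$ is drawn and stays hidden. In each round $t=1,\dots,T$:
> 1. The agents see a fresh shared random signal, independent of $\theta$.
> 2. They choose their arms simultaneously.
> 3. All chosen arms and all rewards are revealed to everyone.

**Bayesian Multi-Armed Bandit.** There are $m\ge2$ agents and $K\ge2$ arms. An instance $\theta$ gives each arm $a$ a reward distribution on $[0,1]$, with mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. Given $\theta$, different pulls have independent rewards. The prior $Q$ is arbitrary and commonly known. If agent $i$ pulls $a_i^t$ in round $t$, her regret is
$$\operatorname{Regret}_i=\mathbb E\sum_{t=1}^T\Delta_{a_i^t}.$$

Let $\Delta_0$ be the largest number in $[0,1]$ such that, $Q$-almost surely, every nonzero gap is at least $\Delta_0$. It may be zero. We discard the instances that violate this bound, and define
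$$\Delta(\theta)=\max\{\Delta_0,\ \text{the difference between the two largest means in }\theta\}.$$
When the best arm is unique, this is the usual gap. The term $\Delta_0$ lets us handle ties.

**Equilibria.** A strategy maps the public history and the current signal to a distribution over arms. A strategy profile is a *Nash equilibrium* if no agent can lower her regret by changing her strategy. Lowering regret is the same as raising expected total reward.

**States.** A state $x=(\tau,q)$ consists of the number $\tau\le T$ of remaining rounds and the common posterior $q$. The initial state is $x_0=(T,Q)$. At a state $x$, write
$$\rho(a)=\mathbb E_q[\Delta_a],\qquad g=\min_a\rho(a),\qquad c(a)=\rho(a)-g\in[0,1].$$
We call $c(a)$ the *cost* of arm $a$, and call arms of cost zero *greedy*.

For an arm profile $\mathbf a\in[K]^m$, let $C(\mathbf a)=\sum_i c(a_i)$. Let $P_{\mathbf a}f$ be the expectation of $f$ at the next state when $\mathbf a$ is played at $x$. Neither quantity depends on the order of the coordinates. We fix a Borel version of Bayes' rule and break ties in a fixed order, so all functions below are measurable.

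**Benchmarks.** Let $S(x)$ be the least regret of an agent who plays alone from $x$. Let $\operatorname{Opt}(x)$ be the least average regret of $m$ fully cooperating agents. Both vanish when $\tau=0$, and
$$\operatorname{Opt}(x)=g+\min_{\mathbf a}\{C(\mathbf a)/m+P_{\mathbf a}\operatorname{Opt}\}.$$

## 3 The OPEN Mechanism

The agents cannot hide data from a deviator, but they can decline to produce the data she needs. OPEN asks for the best play that this threat supports.

### 3.1 The OPEN protocol

The protocol uses an arm profile $\mathbf a(x)\in[K]^m$ and a punishment $\mathbf p(x)\in[K]^{m-1}$, both defined in Section 3.2.

> **Algorithm 2: OPEN, at state $x$.**
> 1. If nobody has deviated, the shared signal assigns the coordinates of $\mathbf a(x)$ to the agents by a uniformly random permutation. Each agent pulls her assigned arm.
> 2. Otherwise, let $i$ be the first agent who deviated. The other agents pull $\mathbf p(x)$, and agent $i$ plays a best response.

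We write $\pi$ for this strategy profile.

### 3.2 The optimistic recursion

We define two functions by backward induction, both zero when $\tau=0$. The first is the regret of a punished agent:
$$M(x)=\max_{\mathbf p\in[K]^{m-1}}\ \min_{d\in[K]}\{\rho(d)+P_{(d,\mathbf p)}M\}.\tag{1}$$
Let $\mathbf p(x)$ be a maximizer. The second function, $R$, is the regret of an agent when everyone complies.

**Definition 3.1.** A profile $\mathbf a$ is *enforceable* at $x$ if, for every agent $i$ and every arm $b$,
$$c(a_i)+P_{\mathbf a}R\ \le\ c(b)+P_{(b,\mathbf a_{-i})}M.\tag{2}$$

We set
$$R(x)=g+\min_{\mathbf a\text{ enforceable}}\{C(\mathbf a)/m+P_{\mathbf a}R\},\tag{3}$$
and let $\mathbf a(x)$ be a minimizer.

To find enforceable profiles, imagine a single payer who chooses all $m$ arms and bears all their costs. She buys only pulls that are worth their full price to one agent. Hence no agent wishes to change the pull assigned to her, and the lottery then divides the total cost by $m$.

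**Lemma 3.2.** *At every state with $\tau\ge1$, an enforceable profile exists and $R(x)\le M(x)$. Every profile $\mathbf a$ satisfies*
$$R(x)\le g+C(\mathbf a)+P_{\mathbf a}R.\tag{4}$$
*If $\mathbf a^\circ$ minimizes $C(\mathbf a)+P_{\mathbf a}M$, then*
$$R(x)\le g+C(\mathbf a^\circ)/m+P_{\mathbf a^\circ}R,\qquad M(x)\ge g+C(\mathbf a^\circ)+P_{\mathbf a^\circ}M.\tag{5}$$

### 3.3 OPEN is a Nash equilibrium

**Theorem 3.3.** *The profile $\pi$ is a Nash equilibrium, and $\operatorname{Regret}_i(\pi)=R(x_0)$ for every agent $i$.*

**Proof sketch.** After the current round, an agent faces regret $R$ if she complied and at least $M$ if she did not. Condition (2) compares these two options after she has learned her role. Full proofs for this section are in Appendix A. ∎

## 4 Regret Guarantees

### 4.1 Upper bound

For $\varepsilon,z\in(0,1]$, define
$$\varphi_\varepsilon(z)=\min\Big\{T,\ \frac Kz\ln\Big(\frac{mK}{\varepsilon}\ln\frac ez\Big)\Big\},\qquad \varphi_\varepsilon(0)=T,\qquad \Phi_\varepsilon(x)=\mathbb E_{\theta\sim q}\big[\varphi_\varepsilon(\Delta(\theta))\big].$$
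Throughout, $O(\cdot)$ hides absolute constants, and $c_0\ge1$ is the absolute constant of Lemma B.2.

**Theorem 4.1.** *For every prior, every horizon and every agent $i$,*
$$\operatorname{Regret}_i(\pi)\ \le\ \operatorname{Opt}(x_0)+O\Big(\mathbb E_Q\Big[\min\Big\{T,\ \frac K\Delta\ln\Big(mK\ln\frac e\Delta\Big)\Big\}\Big]\Big),$$
*where the minimum equals $T$ if $\Delta=0$.*

The proof rests on two comparisons with the lone agent. The first says that a punished agent is nearly as badly off as an excluded one, although she sees everything.

**Lemma 4.2.** *For every state $x$ and every $\varepsilon\in(0,1]$,*
$$M(x)\ge(1-\varepsilon)S(x)-2c_0m\,\Phi_\varepsilon(x).$$

The second says that complying agents nearly divide the lone agent's regret by $m$.

**Lemma 4.3.** *For every state $x$ and every $\varepsilon\in(0,1]$,*
$$R(x)\le(1/m+\varepsilon)S(x)+3c_0\,\Phi_\varepsilon(x).$$

Both lemmas come from one observation. After a short test has named the best arm, a lone agent can confirm the answer with an independent test and then imitate the entire group. Copying pulls of the confirmed arm costs her almost nothing, so she pays essentially only for the group's exploration. Any group must therefore spend about $S(x)$ on exploration. Under punishment the deviator pays this amount herself, and under compliance it is shared. The tests appear only in the analysis.

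**Proof sketch of Theorem 4.1.** Consider the profile that would be best in (3) if incentives were ignored. If it is enforceable, the current round adds no loss relative to $\operatorname{Opt}$. If it is not, then after some deviation the expectation of $M-R$ is less than one. By the two lemmas this forces $S(x)=O(m\Phi_1(x))$, and Lemma 4.3 then gives $R(x)=O(\Phi_1(x))$. This last bound covers all remaining rounds, so the losses do not accumulate. Full proofs are in Appendix B. ∎

### 4.2 Lower bounds

The following bounds apply to all Nash equilibria, including mixed ones that use the shared signal.

**Theorem 4.4.** *Let $m\ge2$.*

*(a) If $T\ge12K^2$, there is a prior with $\Delta=1/2$ under which, in every Nash equilibrium, every agent has regret at least $\operatorname{Opt}(x_0)+(K-1)/8$.*

*(b) If $K\ge3$, $0<\delta\le1/10$ and $T\ge1/(8m\delta^2)$, there is a prior with $\Delta=\delta$ under which, in every Nash equilibrium, every agent has regret at least $\operatorname{Opt}(x_0)+\frac1{107m\delta}-1$.*

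Taking $\delta=1/\sqrt{mT}$ in part (b) gives a loss of $\Omega(\sqrt{T/m})$ for large $T$. Thus no bound can be independent of both the gap and the horizon. The proof is in Appendix C.

### 4.3 Examples

We give three consequences, proved in Appendix D.

**Finite priors.** These include the two-type priors that are standard in strategic experimentation.

**Corollary 4.5.** *If $Q$ has finite support, then $\operatorname{Regret}_i(\pi)-\operatorname{Opt}(x_0)$ is bounded uniformly in $T$.*

**Logarithmic regret.** The term that grows with the horizon has the same order as the one CAOS obtains by controlling information.

**Corollary 4.6.** *For every prior,*
$$\operatorname{Regret}_i(\pi)=O\Big(\mathbb E_Q\Big[\sum_{a:\Delta_a>0}\frac{\ln T}{m\Delta_a}\Big]+\Phi_1(x_0)\Big).$$

**Priors with densities.** The next condition holds, for example, when the means are independent and have bounded densities.

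**Corollary 4.7.** *Suppose that $Q(\Delta\le z)\le\beta z$ for all $z>0$. Then*
$$\operatorname{Regret}_i(\pi)\le\operatorname{Opt}(x_0)+O\big(K(1+\beta\ln T)\ln(mK\ln(eT))\big).$$
*If also $S(x_0)/(\ln T\,\ln\ln T)\to\infty$ as $T\to\infty$, then $\operatorname{Regret}_i(\pi)/\operatorname{Opt}(x_0)\to1$ for fixed $m$.*

For the regular priors studied by Lai (1987), $S(x_0)$ has order $\ln^2T$, so the growth condition holds. The equilibrium then matches the leading constant of the cooperative optimum.

## 5 Discussion and Future Work

For priors with a positive gap, the power to withhold information improves the best equilibrium by at most a constant that is independent of the horizon.

Three questions remain. First, we prove Nash equilibrium and do not claim subgame perfection, since the punishers in (1) need not be playing best responses. We do not know whether Theorem 4.1 holds with credible threats. Second, the joint dependence on $K$, $m$ and $\Delta$ lies between $K+1/(m\Delta)$ and roughly $K/\Delta$. In particular, our bound does not give worst-case regret $\tilde O(\sqrt{KT/m})$. Third, OPEN is defined by dynamic programming over posteriors, and we give no efficient implementation.

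## Appendix A. The OPEN Mechanism and Its Equilibrium

**Proof of Lemma 3.2.** We use induction on $\tau$, so $R\le M$ at all successor states. Let $f$ be either $R$ or $M$, and let $\mathbf a$ minimize $C(\mathbf a)+P_{\mathbf a}f$. Comparing $\mathbf a$ with $(b,\mathbf a_{-i})$ and cancelling the other agents' costs gives
$$c(a_i)+P_{\mathbf a}R\ \le\ c(a_i)+P_{\mathbf a}f\ \le\ c(b)+P_{(b,\mathbf a_{-i})}f\ \le\ c(b)+P_{(b,\mathbf a_{-i})}M.$$
So $\mathbf a$ is enforceable. The choice $f=R$ proves (4), since $C/m\le C$. The choice $f=M$ proves the first inequality in (5).

For the second inequality, let $\mathbf p$ consist of greedy arms. Then $\rho(d)=g+C(d,\mathbf p)$, and (1) gives
$$M(x)\ \ge\ g+\min_d\{C(d,\mathbf p)+P_{(d,\mathbf p)}M\}\ \ge\ g+C(\mathbf a^\circ)+P_{\mathbf a^\circ}M.$$
The two inequalities in (5) and the induction hypothesis imply $R(x)\le M(x)$. ∎

**Proof of Theorem 3.3.** Under compliance, an agent's expected regret in the current round is $g+C(\mathbf a(x))/m$. By (3) and induction, her remaining regret is $R(x)$. By (1) and induction, $M(x)$ is the least remaining regret of an agent whose opponents always play $\mathbf p(\cdot)$.

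Fix an agent, and let the others follow $\pi$. We show by induction on $\tau$ that, if nobody has deviated yet, every strategy gives her regret at least $R(x)$.

Condition on the permutation. Let $\mathbf a$ be the permuted profile and $a_i$ her arm. If she complies, her remaining regret is at least $g+c(a_i)+P_{\mathbf a}R$, by induction. If she pulls $b\ne a_i$, it is at least $g+c(b)+P_{(b,\mathbf a_{-i})}M$, which is no smaller by (2). Averaging over the permutation gives $R(x)$. ∎

## Appendix B. Regret Bounds

The regret of a set of pulls means the expected sum of their gaps. By the tower rule, it equals the expected sum of the values $\rho(a)$ at the states where the pulls are made. We use the elementary facts in Lemmas E.1 and E.2 throughout.

### B.1 A test for the best arms

Fix $\varepsilon\in(0,1]$, and put
$$\gamma=\frac\varepsilon{16},\qquad \eta=\frac{\varepsilon}{2^{17}m},\qquad \eta_r=\frac{\eta}{2r^2},\qquad n_{r,s}=\Big\lceil8\cdot4^s\ln\frac{4^{r-s+1}K}{\eta_r}\Big\rceil.$$
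Note that $\sum_r\eta_r\le\eta$ and $(m+2)\eta\le\varepsilon/8$.

> **Algorithm 3: $\mathrm{Test}_\varepsilon$.** For stages $r=1,2,\dots$:
> 1. Set $J=[K]$.
> 2. For phases $s=1,\dots,r$, pull each arm of $J$ exactly $n_{r,s}$ times. Remove the arms whose average in this phase is more than $2^{-s}$ below the largest such average.
> 3. If $|J|=1$ or $2^{1-r}\le\Delta_0$, stop and return the *verdict* $J$.

The test uses only its own pulls. We let it read rewards from its own infinite table, so that its run is defined even beyond the horizon. Let $J^*(\theta)$ be the set of optimal arms.

**Definition B.1.** A nonempty set $J$ is *trusted* at a state if $\rho(j)\le\gamma\rho(a)$ for all $j\in J$ and $a\notin J$.

A trusted set contains a greedy arm, and every arm $a$ outside it satisfies $c(a)\ge(1-\gamma)\rho(a)$.

**Lemma B.2.** *There is an absolute constant $c_0\ge1$ for which the following hold.*

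*(a) For every $\theta$, the test returns a verdict other than $J^*(\theta)$ with probability at most $\eta$.*

*(b) For every $\theta$, its first $T$ pulls have regret at most $c_0\varphi_\varepsilon(\Delta(\theta))$.*

*(c) Suppose that the test is run within a joint policy that starts at $x$, and let $y$ be the state at a stopping time. Let $W$ be an event, determined by that time, on which the test has returned a verdict that is not trusted at $y$. Then*
$$\mathbb E[\Phi_\varepsilon(y)\mathbf 1_W]\le\frac{\Phi_\varepsilon(x)}{12m}.$$

**Proof.** *One stage.* Fix $\theta$ and condition on stage $r$ being started. Call phase $s$ *bad* if some average in it differs from the arm's mean by more than $2^{-s}/4$. By Hoeffding's inequality, this has probability at most
$$2K\exp\big(-n_{r,s}/(8\cdot4^s)\big)\le\tfrac12\eta_r4^{s-r}.$$
Let $U$ be the first bad phase. If there is none, put $U=\infty$ and call the stage *good*. Summing over $s\le r$ gives
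$$\Pr(U<\infty)\le\eta_r,\qquad \mathbb E[2^{-U}]\le\eta_r2^{-r}.\tag{6}$$

Suppose that phases $1,\dots,s$ are not bad. In each phase $u\le s$, an arm with gap at most $2^{-s-1}$ trails the largest average by at most $2^{-s-1}+2^{-u-1}\le2^{-u}$, so it survives. In particular, all optimal arms survive. Comparison with an optimal arm then shows that every survivor of phase $s$ has gap at most $\frac32\cdot2^{-s}<2^{1-s}$. We draw three conclusions.

1. If a good stage $r$ returns $J$, then $J=J^*(\theta)$, every arm outside $J$ has gap larger than $2^{-r-1}$, and $\Delta(\theta)>2^{-r-1}$.
2. If $\Delta(\theta)\ge2^{1-r}$, then a good stage $r$ returns a verdict.
3. Every arm pulled in phase $s$ has gap at most $4\cdot2^{-\min\{s,U\}}$. Every arm in a returned verdict has gap at most $4\cdot2^{-U}$.

Part (a) follows from (6) and conclusion 1, by summing over the stages.

*Part (b).* By (6) and conclusion 3, the largest gap pulled in phase $s$ has expectation at most $8\cdot2^{-s}$. The regret of stage $r$ is therefore at most
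$$\sum_{s\le r}8Kn_{r,s}2^{-s}=O\Big(K\sum_{s\le r}2^s\big(\ln\tfrac{mKr}{\varepsilon}+r-s\big)\Big)=O(w_r),\qquad w_r:=K2^r\ln\frac{mKr}\varepsilon.$$
Since $mK/\varepsilon\ge4$, we have $2w_r\le w_{r+1}\le3w_r$.

Let $p_r(\theta)$ be the probability that stage $r$ is started. Suppose that $\Delta=\Delta(\theta)>0$, and put $r^*=\lceil\log_2(2/\Delta)\rceil$. By conclusion 2, $p_r(\theta)\le\eta^{r-r^*}$ for $r\ge r^*$. Also $2^{r^*}\le4/\Delta$ and $r^*\le2\ln(e/\Delta)$. Hence
$$\sum_rw_rp_r(\theta)\ \le\ 3w_{r^*}\ \le\ \frac{18K}\Delta\ln\Big(\frac{mK}\varepsilon\ln\frac e\Delta\Big).\tag{7}$$
Together with the trivial bound $T$, this proves (b).

*Part (c).* Now let $\theta\sim q$, and let $\mathcal F$ be the history at the stopping time. Let $W_r$ be the part of $W$ on which the verdict came from stage $r$. Let $B_r$ be the event that stage $r$ is started and is not good.

On $W_r$ there are arms $j\in J$ and $a\notin J$ with
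$$\mathbb E[\Delta_j\mid\mathcal F]\ >\ \gamma\,\mathbb E[\Delta_a\mid\mathcal F]\ \ge\ \gamma2^{-r-1}\big(1-\Pr(B_r\mid\mathcal F)\big),$$
where the last step uses conclusion 1. So on $W_r$,
$$1\le\Pr(B_r\mid\mathcal F)+\frac{2^{r+1}}\gamma\,\mathbb E\Big[\max_{j\in J}\Delta_j\ \Big|\ \mathcal F\Big].$$
Integrating over $W_r$, and using (6) and conclusion 3, we obtain
$$\Pr(W_r)\ \le\ \Big(1+\frac8\gamma\Big)\eta_r\,\mathbb E_q[p_r(\theta)]\ \le\ \frac{9\eta_r}\gamma\,\mathbb E_q[p_r(\theta)].$$

On $W_r\setminus B_r$, conclusion 1 gives $\varphi_\varepsilon(\Delta)\le\varphi_\varepsilon(2^{-r-1})\le\min\{T,4w_r\}$. By (7) and $\sum_r\eta_r\le\eta$, every $\theta$ satisfies
$$\sum_r\eta_r\min\{T,4w_r\}\,p_r(\theta)\le72\eta\,\varphi_\varepsilon(\Delta(\theta)).$$
Finally, $\Pr(B_r\mid\theta)\le\eta_r$. Therefore
$$\begin{aligned}\mathbb E[\Phi_\varepsilon(y)\mathbf 1_W]=\mathbb E[\varphi_\varepsilon(\Delta)\mathbf 1_W]&\le\sum_r\mathbb E[\varphi_\varepsilon(\Delta)\mathbf 1_{B_r}]+\sum_r\min\{T,4w_r\}\Pr(W_r)\\&\le\eta\Big(1+\frac{648}\gamma\Big)\Phi_\varepsilon(x)\ \le\ \frac{\Phi_\varepsilon(x)}{12m}.\qquad∎\end{aligned}$$

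### B.2 Episodes

An *episode* from a state $x$ with $\tau\ge1$ is a joint policy with two parts. It need not be an equilibrium.

- In each round of the *test part*, one agent makes the next pull of $\mathrm{Test}_\varepsilon$, and the others may pull anything. This part ends at a state $x_1$, when a verdict $J$ is returned or no rounds remain.
- The *trust part* continues, with arbitrary pulls, while rounds remain and $J$ is trusted at the current state. It may be empty. It ends at a state $y$.

An episode takes at least one round. Let $W$ be the event that rounds remain at $y$. Outside $W$ we have $S(y)=M(y)=R(y)=0$. Lemmas B.2(c) and E.1(b) give
$$\mathbb E[\Phi_\varepsilon(y)\mathbf 1_W]\le\frac{\Phi_\varepsilon(x)}{12m},\qquad \mathbb ES(y)\le\mathbb ES(x_1)\le S(x).\tag{8}$$

**Lemma B.3.** *Let $Z$ be the regret of all pulls in the trust part of an episode. Let $Z_{\rm out}$ be the regret of those that pull arms outside $J$. Then*
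$$\mathbb ES(x_1)-\mathbb ES(y)\ \le\ Z_{\rm out}+\eta Z+2\eta S(x)+c_0\Phi_\varepsilon(x).$$

**Proof.** Fix an optimal lone policy $\sigma$ for the state $x$. Let $\ell(\theta)$ be its regret on instance $\theta$, so that $\mathbb E_q\ell(\theta)=S(x)$. Given the history of the test part, if rounds remain at $x_1$, a lone agent can act as follows.

1. Run a fresh copy of $\mathrm{Test}_\varepsilon$, and let $J'$ be its verdict, if any.
2. If $J'=J$, simulate the trust part by making all its pulls one after another. Then follow an optimal lone policy for the simulated final state $y$. The simulation ignores the data of the fresh test.
3. If $J'\ne J$, run $\sigma$ from its beginning.

This prescribes at least as many pulls as there are rounds left at $x_1$. She stops when the rounds run out, which can only lower her regret. We bound the contributions separately, averaging over the first test part.

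The fresh test contributes at most $c_0\Phi_\varepsilon(x)$, by Lemma B.2(b).

Generate the simulation in step 2 whether or not it is used. It has the law of the real trust part, and it is independent of $J'$ given $\theta$ and the history. Its pulls outside $J$ and the continuation from $y$ contribute at most $Z_{\rm out}+\mathbb ES(y)$. Its pulls inside $J$ have positive gap only if $J\ne J^*(\theta)$. In that case $J'=J$ has conditional probability at most $\eta$, so these pulls contribute at most $\eta Z$.

Step 3 is reached only if one of the two verdicts is wrong. For each $\theta$, this has probability at most $2\eta$. So step 3 contributes at most $2\eta\,\mathbb E_q\ell(\theta)=2\eta S(x)$.

The sum of these contributions bounds $\mathbb ES(x_1)$. ∎

In the next two proofs, $S$ and $\Phi$ without an argument mean $S(x)$ and $\Phi_\varepsilon(x)$. Both proofs use induction on $\tau$, simultaneously for all $\varepsilon$. The case $\tau=0$ is immediate.

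### B.3 Proof of Lemma 4.2

Consider the following episode. In the test part, agent 2 runs the test and agents $3,\dots,m$ pull greedy arms. In the trust part, agents $2,\dots,m$ pull a greedy arm in $J$. In every round, agent 1 pulls an arm $d$ that attains the inner minimum in (1) for the arms $\mathbf p$ of the others.

At each visited state we have $M\ge\rho(d)+P_{(d,\mathbf p)}M$. Let $Y_1$ and $Y_2$ be the regrets of agent 1 in the two parts. Summing over the episode gives
$$M(x)\ge Y_1+Y_2+\mathbb EM(y).\tag{9}$$

A greedy pull has no more posterior regret than any other pull in the same round. So agents $2,\dots,m$ have total regret at most $(m-1)c_0\Phi$ in the test part. By Lemma E.1(a),
$$S\le Y_1+(m-1)c_0\Phi+\mathbb ES(x_1).$$

In the trust part only agent 1 pulls outside $J$, so $Z_{\rm out}\le Y_2$. Also $Z\le mY_2\le mM(x)\le mS$, by (9) and Lemma E.1(c). Lemma B.3 now gives
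$$S\le Y_1+Y_2+\mathbb ES(y)+\tfrac\varepsilon8S+mc_0\Phi.$$
Subtracting (9),
$$S-M(x)\le\mathbb E[S(y)-M(y)]+\tfrac\varepsilon8S+mc_0\Phi.$$

On $W$, apply the induction hypothesis at $y$ with parameter $\varepsilon/2$. By (8) and $\Phi_{\varepsilon/2}\le2\Phi_\varepsilon$,
$$\mathbb E[S(y)-M(y)]\le\tfrac\varepsilon2S+\tfrac13c_0\Phi.$$
Hence $S-M(x)\le\varepsilon S+2mc_0\Phi$. ∎

### B.4 Proof of Lemma 4.3

We use a different episode. In the test part, one agent runs the test and all the others pull greedy arms. In the trust part, the agents play the profile $\mathbf a^\circ$ of Lemma 3.2.

In a test round, $g+C(\mathbf a)$ is the posterior regret of the test pull. Summing (4) and using Lemma B.2(b) gives $R(x)\le c_0\Phi+\mathbb ER(x_1)$.

Let $\bar G$ and $\bar C$ be the expected sums of $g$ and $C(\mathbf a^\circ)$ over the trust part. Summing the two inequalities in (5) gives
$$R(x)\le c_0\Phi+\bar G+\bar C/m+\mathbb ER(y),\tag{10}$$
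$$\bar G+\bar C\le\mathbb EM(x_1)-\mathbb EM(y).\tag{11}$$

Put $D=\mathbb ES(x_1)-\mathbb ES(y)$. We bound $\bar G+\bar C$ from above and $\bar C$ from below, both in terms of $D$.

*Upper bound.* In (11), use $M(x_1)\le S(x_1)$, and on $W$ apply Lemma 4.2 at $y$ with parameter $\varepsilon/8$. By (8) and $\Phi_{\varepsilon/8}\le3\Phi_\varepsilon$,
$$\bar G+\bar C\le D+\tfrac\varepsilon8S+\tfrac12c_0\Phi.\tag{12}$$

*Lower bound.* Inequality (11) also gives $\bar G+\bar C\le S$. Thus $Z=m\bar G+\bar C\le mS$. Since $J$ is trusted throughout the trust part,
$$Z_{\rm out}\le\frac{\bar C}{1-\gamma}\le\bar C+\tfrac\varepsilon8S.$$
Lemma B.3 gives
$$D\le\bar C+\tfrac\varepsilon4S+c_0\Phi.\tag{13}$$

By (12) and (13), $\bar G\le\frac{3\varepsilon}8S+\frac32c_0\Phi$. Using (12) again,
$$\bar G+\frac{\bar C}m=\frac{\bar G+\bar C}m+\Big(1-\frac1m\Big)\bar G\ \le\ \frac Dm+\tfrac{3\varepsilon}8S+\tfrac32c_0\Phi.$$
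The induction hypothesis with parameter $\varepsilon/2$, together with (8), gives
$$\mathbb ER(y)\le\frac{\mathbb ES(y)}m+\tfrac\varepsilon2S+\tfrac14c_0\Phi.$$
Substitute the last two bounds in (10). Since $D+\mathbb ES(y)=\mathbb ES(x_1)\le S$, we obtain $R(x)\le(1/m+\varepsilon)S+3c_0\Phi$. ∎

### B.5 Proof of Theorem 4.1

Take $\varepsilon=1/(4m)$. Since $m\ge2$, Lemmas 4.2 and 4.3 give, at every state $x$,
$$M(x)-R(x)\ \ge\ \Big(1-\frac3{2m}\Big)S(x)-(2m+3)c_0\Phi_\varepsilon(x)\ \ge\ \tfrac14S(x)-4mc_0\Phi_\varepsilon(x).\tag{14}$$

We prove by induction on $\tau$ that
$$R(x)\le\operatorname{Opt}(x)+27c_0\Phi_\varepsilon(x).\tag{15}$$
This is immediate for $\tau=0$. For $\tau\ge1$, note that $P_{\mathbf a}\Phi_\varepsilon=\Phi_\varepsilon(x)$ for every profile $\mathbf a$, by the tower rule. Let $\mathbf a$ minimize $C(\mathbf a)/m+P_{\mathbf a}R$ over all profiles.

**Case 1: $\mathbf a$ is enforceable.** Let $\mathbf a^*$ attain the minimum in the recursion for $\operatorname{Opt}(x)$. By the induction hypothesis,
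$$R(x)\le g+C(\mathbf a^*)/m+P_{\mathbf a^*}R\le\operatorname{Opt}(x)+27c_0\Phi_\varepsilon(x).$$

**Case 2: $\mathbf a$ is not enforceable.** Then some profile $\mathbf a'=(b,\mathbf a_{-i})$ satisfies
$$c(b)+P_{\mathbf a'}M<c(a_i)+P_{\mathbf a}R.$$
The choice of $\mathbf a$ gives $c(a_i)/m+P_{\mathbf a}R\le c(b)/m+P_{\mathbf a'}R$. Combining the two inequalities,
$$P_{\mathbf a'}(M-R)<(1-1/m)\big(c(a_i)-c(b)\big)\le1.$$
By (14), $P_{\mathbf a'}S\le4+16mc_0\Phi_\varepsilon(x)$. Lemma E.1(a), applied to the single round $\mathbf a'$, gives
$$S(x)\le m+P_{\mathbf a'}S\le19mc_0\Phi_\varepsilon(x),$$
where we used $c_0\Phi_\varepsilon(x)\ge1$. Lemma 4.3 now yields
$$R(x)\le\frac5{4m}S(x)+3c_0\Phi_\varepsilon(x)\le27c_0\Phi_\varepsilon(x).$$

This proves (15). The theorem follows from Theorem 3.3 and $\Phi_{1/(4m)}\le3\Phi_1$. ∎

## Appendix C. Lower Bounds

In both proofs we use that, given the public history, the agents' current choices are independent of $\theta$.

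### C.1 Proof of Theorem 4.4(a)

Rewards are deterministic. Arm 1 pays $1/2$. For each $a\ge2$, with probability $1/(T+K)$, arm $a$ is the unique *jackpot* and pays $1$. With the remaining probability there is no jackpot. All other arms pay $0$.

Call a pull a *probe* if no reward of $1$ has been seen and it selects an arm $a\ge2$ that was not pulled in any earlier round. A probe finds the jackpot with conditional probability $p\le1/(T+2)$.

*There are no probes in equilibrium.* Suppose otherwise. Let $t$ be the last round in which a probe has positive probability, and let $i$ be an agent who probes in round $t$ with positive probability. Change her strategy on that event. She pulls arm 1 until a jackpot is revealed, and pulls the jackpot afterwards.

If her intended arm is the jackpot, she loses at most $T/2$. Otherwise she gains $1/2$ in round $t$ and loses nothing later. Indeed, either another agent finds the jackpot in round $t$ and she sees it, or the original play never finds it. Her conditional gain is at least $(1-p)/2-pT/2>0$, a contradiction.

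So the jackpot is never pulled, and every agent has regret at least
$$\frac{(K-1)T}{2(T+K)}\ge\frac{K-1}2-\frac{K^2}{2T}.$$

*Cooperative regret.* The group can pull each of the arms $2,\dots,K$ once within $K$ rounds, assigning its other pulls to arm 1, and then play the best arm. Its average regret is $(K-1)/(2m)$ if there is no jackpot, and at most $K$ otherwise. Hence $\operatorname{Opt}(x_0)\le(K-1)/4+K^2/T$.

For $T\ge12K^2$, the difference between the two bounds is at least $(K-1)/4-1/8\ge(K-1)/8$. ∎

### C.2 Proof of Theorem 4.4(b)

Let $\theta$ be uniform on $\{-1,+1\}$. Each pull draws a bit $\xi$ with $\Pr(\xi=1\mid\theta)=(1+\theta\delta)/2$. Independently given $\theta$, it draws $\zeta\in\{0,1,2\}$. With probability $1-\lambda$ we have $\zeta=0$. Otherwise $\zeta=1$ if $\theta=-1$, and $\zeta=2$ if $\theta=+1$.

Arm 1 pays $\xi$, arm 2 pays $1-\xi$, and every other arm pays $(\xi+2\zeta)/100\le0.05$. Thus $\Delta=\delta$, and every pull reveals its bit $\xi$. A pull of an arm $a\ge3$, which we call a *probe*, also reveals $\theta$ with probability $\lambda$.

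Let $\operatorname{err}(n,p)$ be the least probability of misidentifying $\theta$ from $n$ bits when $\Pr(\theta=1)=p$. Define
$$\Gamma(\tau,p)=\delta\sum_{s=0}^{\tau-1}\operatorname{err}(ms,p),\qquad\Gamma^*=\Gamma(T,1/2).$$
If nobody probes, an agent's least regret over $\tau$ rounds is $\Gamma(\tau,p)$. She can attain this value whatever the others do, by using only the bits. The function $\operatorname{err}(n,\cdot)$ is concave and symmetric about $1/2$, so $\Gamma(\tau,p)\le\Gamma^*$. Since $\Gamma^*$ does not depend on $\lambda$, we may set
$$\lambda=\min\{1,\ 0.4/\Gamma^*\}.$$

*There are no probes in equilibrium.* Suppose otherwise, and choose a last round $t$ and an agent $i$ as in Section C.1. Whenever she would probe in round $t$, let her instead pull a greedy arm and use only the bits from later rounds. She gains at least $0.45$ in round $t$.

Let $p'$ be the posterior given all observations through round $t$ except her $\zeta$ from that round. Her new continuation regret is $\mathbb E\Gamma(T-t,p')$. In the original play, her $\zeta$ is zero with probability $1-\lambda$, independently of $\theta$ and of the other observations, and there are no later probes. Her original continuation regret is therefore at least $(1-\lambda)\mathbb E\Gamma(T-t,p')$. She loses at most $\lambda\Gamma^*\le0.4<0.45$, a contradiction.

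So every agent has regret at least $\Gamma^*$.

*Cooperative regret.* Let all agents probe until $\theta$ is revealed, and then play the best arm. The expected number of probing rounds is at most
$$\frac1{1-(1-\lambda)^m}\le1+\frac1{m\lambda}\le1.5+1.25\,\Gamma^*.$$
Each probe has gap at most $0.55$, so $\operatorname{Opt}(x_0)\le1+0.7\,\Gamma^*$.

*The size of $\Gamma^*$.* The Kullback–Leibler divergence between the two laws of a bit is $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$. Pinsker's inequality gives $\operatorname{err}(n,1/2)\ge1/4$ for $n\le1/(8\delta^2)$. Since $T\ge1/(8m\delta^2)$, it follows that $\Gamma^*\ge1/(32m\delta)$.

The loss is therefore at least $0.3\,\Gamma^*-1\ge\frac1{107m\delta}-1$. ∎

## Appendix D. Examples

**Proof of Corollary 4.5.** A finitely supported prior has $\Delta(\theta)\ge\Delta_0>0$. Apply Theorem 4.1. ∎

**Proof of Corollary 4.6.** On every instance with rewards in $[0,1]$, UCB1 has regret at most
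$$\sum_{a:\Delta_a>0}\frac{8\ln T}{\Delta_a}+\Big(1+\frac{\pi^2}3\Big)\sum_a\Delta_a$$
(Auer, Cesa-Bianchi and Fischer, 2002, Theorem 1). Since also $S(x_0)\le T$ and $\min\{T,K\}\le\Phi_1(x_0)$, we get
$$S(x_0)\le\mathbb E_Q\sum_{a:\Delta_a>0}\frac{8\ln T}{\Delta_a}+5\Phi_1(x_0).$$
Apply Lemma 4.3 with $\varepsilon=1/(4m)$. ∎

**Proof of Corollary 4.7.** Considering $z\ge1/T$ and $z<1/T$ separately gives
$$\varphi_1(z)\le K\ln(mK\ln(eT))\min\{T,1/z\}.$$
Moreover,
$$\mathbb E_Q\min\{T,1/\Delta\}\le1+\int_1^TQ(\Delta\le1/u)\,du\le1+\beta\ln T.$$
Theorem 4.1 gives the first claim. Lemma E.1(a), applied to the whole horizon, gives $\operatorname{Opt}(x_0)\ge S(x_0)/m$, and the second claim follows. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1.** *Run any joint policy from $x$ until a stopping time. Let $y$ be the state reached, and let $N$ be the regret of all the pulls made. Then*

*(a) $S(x)\le N+\mathbb ES(y)$;*

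*(b) $\mathbb ES(y)\le S(x)$;*

*(c) $M(x)\le S(x)$.*

**Proof.** For (a), a lone agent makes the group's pulls one after another and then plays optimally for $y$. This prescribes at least $\tau$ pulls. Gaps are nonnegative, so keeping only the first $\tau$ pulls does not increase the regret.

For (b), a lone agent at $y$ can ignore the data gathered since $x$ and run an initial segment of the optimal policy for $x$. Averaging over $y$ gives regret at most $S(x)$.

For (c), recall that $M(x)$ is the least regret against opponents who play $\mathbf p(\cdot)$. One available strategy ignores their pulls and has regret $S(x)$. ∎

**Lemma E.2.** *The function $\varphi_\varepsilon$ is nonincreasing and is at least $\min\{T,K\}\ge1$. Moreover,*
$$\varphi_{\varepsilon/2}\le2\varphi_\varepsilon,\qquad\varphi_{\varepsilon/8}\le3\varphi_\varepsilon,\qquad\varphi_{1/(4m)}\le3\varphi_1.$$

**Proof.** For $z>0$, put $X=(mK/\varepsilon)\ln(e/z)$. Both $X$ and $K/z$ are nonincreasing in $z$, and $X\ge2m\ge4$. The claims follow from $\ln X\ge1$, $2X\le X^2$, $8X\le X^3$ and $4mX\le X^3$. At $z=0$, all these functions equal $T$. ∎
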